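# A short proof of the Edgeworth expansion for the m out of n bootstrapped median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakov & Bickel (1998) found a two-term expansion for the distribution of the median of a bootstrap sample of size $m=o(n)$, $m\to\infty$. It holds for iid data whose density is positive at the median and has two bounded derivatives near it. This note gives a short proof, with the same remainder, that uses no Edgeworth theory. The expansion is obtained uniformly in its argument, for odd and even sample sizes.

**Keywords:** m out of n bootstrap, median, Edgeworth expansion, uniform order statistics.

## 1 Introduction

For a smooth density that is positive at the median, the ordinary bootstrap estimates the distribution of the sample median consistently, but only at a rate of about $n^{-1/4}$ (Singh 1981). Smaller bootstrap samples do better (Sakov & Bickel 1998, 2000, Arcones 2003). In particular, Sakov & Bickel (1998) showed that for bootstrap samples of size $m=o(n)$ the bootstrap distribution has a two-term Edgeworth expansion, with remainder $O_p(\sqrt{m/n}+1/m)$.

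Their proof, written for odd $m$, counts the bootstrap observations below a given point. The count is binomial, so the proof needs an Edgeworth expansion for lattice variables, with polygonal smoothing, that holds uniformly in the success probability. That probability is random, and it is expanded using a theorem on the oscillation of the empirical process. Banerjee & Chakrabarty (2025) also go through the binomial expansion in their work on studentized quantiles.

Neither tool is needed. On the probability scale, the bootstrap median is essentially the median of $m$ uniform variables. This variable is continuous and symmetric, and a look at its density shows that it is normal to within $O(1/m)$. The second term of the expansion then comes from Taylor's formula for the population distribution function. The only outside result we use is that the empirical distribution function is uniformly within $O_p(n^{-1/2})$ of the true one.

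The ingredients are classical. The exact distribution of the bootstrap median for odd sample size is in Efron (1979). For the reduction of sample and bootstrap quantiles to uniform order statistics, see Reiss (1989) and Falk & Reiss (1989). What this note contributes is the short route from these ingredients to the theorem.

### 1.1 The median in the non-bootstrap setting

Let $X_1,\ldots,X_n$ be iid from $F$, with median $\theta$, and let $\hat\theta_n$ be the sample median. For an even sample size, the median always means the average of the two middle observations. Write $\Phi$ and $\phi$ for the standard normal cdf and density.

For smooth $F$, Reiss (1976) expands the distribution of a sample quantile, and Burnashev (1997) treats medians of odd and even samples from a symmetric density. We do not use these expansions. We need only the uniform case, which we prove directly.

**Lemma 1:** *Let $M$ be the median of $m\ge3$ independent uniform variables on $(0,1)$. Then, uniformly in real $p$,*

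$$\mathrm P(M\le p)=\Phi\left(\sqrt m\,(2p-1)\right)+O\left(\frac1m\right).$$

**Proof:** Write $m=2r+1$ or $m=2r+2$. Let $U\le V$ be the middle order statistics and let $G=V-U$, so that $M=(U+V)/2$. If $m$ is odd then $G=0$. If $m$ is even then $G$ is a uniform spacing, with $\mathrm P(G>g)=(1-g)^m$ and $\mathrm EG=1/(m+1)$.

There are $r$ observations below $U$ and $r$ above $V$. Given $G$, the density of $M$ is therefore proportional to $U^r(1-V)^r=4^{-r}\left[(1-G)^2-(2M-1)^2\right]^r$. Hence $Z=\sqrt{2r}\,(2M-1)/(1-G)$ is independent of $G$, with density proportional to

$$\left(1-\frac{z^2}{2r}\right)_+^r=\sqrt{2\pi}\,\phi(z)\,w(z),\qquad\text{where}\quad w(z)=\left[(1-s)_+e^{s}\right]^r,\quad s=\frac{z^2}{2r}.$$

Since $1-s\le e^{-s}$ and $1+s\le e^s$,

$$1\ \ge\ w(z)\ \ge\ (1-s^2)_+^r\ \ge\ 1-\frac{z^4}{4r}.$$

Thus the standard normal law is a mixture that gives the law of $Z$ the weight $\int\phi w\ge1-\frac{3}{4r}$. So $|\mathrm P(Z\le z)-\Phi(z)|\le\frac3{4r}$ for all $z$.

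Finally, $\sqrt m\,(2M-1)=\lambda Z$, where $\lambda=(1-G)\sqrt{m/(2r)}$ is independent of $Z$ and $\mathrm E|\lambda-1|=O(1/m)$. Concavity of $\Phi$ on $[0,\infty)$ and symmetry give $|\Phi(y/\lambda)-\Phi(y)|\le|\lambda-1|$ for all $y$. Conditioning on $\lambda$ proves the lemma.

Normal approximations of this order for symmetric beta laws are known (Diaconis & Freedman 1987), as is the method of bounding a density ratio (Dümbgen, Samworth & Wellner 2021, Henzi & Dümbgen 2022). The bounds on $w$ are a familiar inequality from the theory of the gamma function (Whittaker & Watson 1927, section 12.2).

## 2 The bootstrapped median

Let $\hat\theta_m^*$ be the median of $m$ independent draws from the empirical distribution function $\hat F_n$, and let $\mathrm P^*$ denote probability given the data. Put

$$D=\sup_x|\hat F_n(x)-F(x)|.$$

Dvoretzky, Kiefer & Wolfowitz (1956) showed that $\mathrm P(\sqrt n\,D>y)\le Ke^{-2y^2}$ for all $y>0$, with an absolute constant $K$. We use only the consequence $D=O_p(n^{-1/2})$.

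**Theorem 1 (Sakov & Bickel):** *Suppose that, in a neighborhood of $\theta$, $F$ has a density $f$ with two bounded derivatives, and that $f(\theta)>0$. If $m\to\infty$ and $m/n\to0$ then, uniformly in $t$ and for all parities of $m$ and $n$,*

$$\mathrm P^*\left(\sqrt m(\hat\theta_m^*-\hat\theta_n)\le t\right)=\Phi(2tf(\theta))+\frac{t^2}{\sqrt m}f'(\theta)\phi(2tf(\theta))+O_p\left(\sqrt{\frac mn}+\frac1m\right).$$

**Proof:** We show that the remainder is $O(\sqrt m\,D+1/m)$, where all implied constants depend only on $F$. Choose $c,\delta>0$ so that $I=[\theta-2\delta,\theta+2\delta]$ lies inside the neighborhood and $f\ge c$ on $I$. The remainder is bounded, so we may assume that $m$ is large and $D<c\delta$.

Let $|u-\frac12|\le c\delta$, and let $x$ be a $u$-quantile of $\hat F_n$, meaning that $\hat F_n(x-)\le u\le\hat F_n(x)$. Since $\hat F_n(\theta-2\delta)<u<\hat F_n(\theta+2\delta)$ and $F$ is continuous at each point of $I$,

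$$x\in I\qquad\text{and}\qquad|F(x)-u|\le D.\tag{1}$$

Taking $u=\frac12$ gives $|\hat\theta_n-\theta|\le D/c<\delta$.

*Step 1: the normal approximation.* We claim that, uniformly in $x$,

$$\mathrm P^*(\hat\theta_m^*\le x)=\Phi\left(\sqrt m\,(2F(x)-1)\right)+O\left(\sqrt m\,D+\frac1m\right).\tag{2}$$

Generate the bootstrap sample by applying $\hat F_n^{-1}$ to $m$ independent uniform variables, independent of the data. Define $U,V,G,M$ from these variables as in Lemma 1.

If $m$ is odd, then $\hat\theta_m^*=\hat F_n^{-1}(M)$. So $\hat\theta_m^*\le x$ exactly when $M\le\hat F_n(x)$, and Lemma 1 gives

$$\mathrm P^*(\hat\theta_m^*\le x)=\Phi\left(\sqrt m\,(2\hat F_n(x)-1)\right)+O\left(\frac1m\right).\tag{3}$$

This implies (2), because $\Phi$ is Lipschitz.

If $m$ is even, then $\hat\theta_m^*=(a+b)/2$ with $a=\hat F_n^{-1}(U)$ and $b=\hat F_n^{-1}(V)$. By Lemma 1 and the law of $G$, the event $\{|M-\frac12|\le c\delta/2,\ G\le m^{-3/4}\}$ has probability $1-O(1/m)$. On this event (1) applies to $a$ and $b$, so $c(b-a)\le F(b)-F(a)\le G+2D$. As $f'$ is bounded on $I$,

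$$F(\hat\theta_m^*)=\frac{F(a)+F(b)}2+O\left((b-a)^2\right)=M+O\left(D+m^{-3/2}\right).$$

Hence, on this event, $\{\hat\theta_m^*\le x\}$ lies between $\{M<F(x)-\eta\}$ and $\{M\le F(x)+\eta\}$, where $\eta=O(D+m^{-3/2})$ does not depend on the uniform variables. Lemma 1 again gives (2).

*Step 2: Taylor's formula.* Let $|t|\le\delta\sqrt m$ and take $x=\hat\theta_n+t/\sqrt m$ in (2). Since $F(x)=F(\theta+t/\sqrt m)+O(D)$,

$$\mathrm P^*\left(\sqrt m(\hat\theta_m^*-\hat\theta_n)\le t\right)=\Phi(z)+O\left(\sqrt m\,D+\frac1m\right),$$

where

$$z=\sqrt m\left(2F\left(\theta+\frac t{\sqrt m}\right)-1\right)=2tf(\theta)+\frac{t^2}{\sqrt m}f'(\theta)+O\left(\frac{|t|^3}m\right).$$

Both $z$ and $2tf(\theta)$ have the sign of $t$ and modulus at least $2c|t|$, so $\phi$ and $|\phi'|$ are at most $e^{-c^2t^2}$ between them. Their difference is $O(t^2/\sqrt m)$. Expanding $\Phi$ about $2tf(\theta)$ therefore gives

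$$\Phi(z)=\Phi(2tf(\theta))+\frac{t^2}{\sqrt m}f'(\theta)\phi(2tf(\theta))+O\left(\frac{|t|^3+t^4}{m}\,e^{-c^2t^2}\right),\tag{4}$$

and the last term is $O(1/m)$ uniformly in $t$.

The two-term approximation is within $O(1/m)$ of $1$ for $t\ge\delta\sqrt m$, and of $0$ for $t\le-\delta\sqrt m$. Since a cdf is monotone with values in $[0,1]$, the bound at $t=\pm\delta\sqrt m$ extends to these ranges. The theorem follows.

**Comments:**

1. For odd $m$ and fixed $t$, the case written out by Sakov & Bickel (1998), the whole proof is Lemma 1 with $G=0$, the bound $|\hat\theta_n-\theta|\le D/c$, equation (3) and Taylor's formula. The rest serves only to cover even $m$ and to make the result uniform in $t$.

2. In a comment on their theorem, Sakov & Bickel (1998) use the oscillation bound to get a finer error, of order $1/m+m^{1/4}\sqrt{\log m/n}$, after retaining two random terms. For odd $m$ and $n$ and fixed $t$, Chebyshev's inequality is enough for this purpose.

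   Take $t\ge0$ and put $h=t/\sqrt m$. Given $\hat\theta_n\in I$, the number $N$ of observations in $(\hat\theta_n,\hat\theta_n+h]$ is binomial with parameters $(n-1)/2$ and
   $$\pi=\frac{F(\hat\theta_n+h)-F(\hat\theta_n)}{1-F(\hat\theta_n)}=2F(\theta+h)-1+O_p\left(\frac h{\sqrt n}\right).$$
   Since $\pi=O_p(h)$, Chebyshev's inequality gives, with probability tending to one,
   $$2\hat F_n(\hat\theta_n+h)-1=\frac{2N+1}n=2F(\theta+h)-1+O_p\left(\sqrt{\frac hn}+\frac1n\right).$$
   For $t<0$, count the observations below the median instead. By (3) and (4), the remainder in Theorem 1 is then $O_p(m^{1/4}n^{-1/2}+1/m)$, which is $O_p(n^{-2/5})$ for $m$ of order $n^{2/5}$. This rate is not claimed as new. To our recollection it is the one stated in the journal version (Sakov & Bickel 2000), which we have not been able to consult.

## 3 Summary

Under the assumptions of Theorem 1, the expansion for the m out of n bootstrapped median rests on three facts. The median of $m$ uniform variables is normal to within $O(1/m)$. Passing from $\hat F_n$ and $\hat\theta_n$ to $F$ and $\theta$ costs $O_p(\sqrt{m/n})$. The term of order $1/\sqrt m$ is the quadratic term in the Taylor expansion of $F$ at $\theta$.
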